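# STRONG CONSISTENCY OF APPROXIMATE MAXIMUM LIKELIHOOD ESTIMATORS IN UNDOMINATED FAMILIES

Claude

*Autonomous unpublished manuscript*

Wang's theorem on the strong consistency of approximate maximum likelihood estimators (AMLEs) concerns families with densities. We extend it to likelihoods in which some factors are point masses. These masses must be concave in a convex component of the parameter and have a bounded sum along the sample. When all factors are concave, and under compactness, continuity and positivity conditions but no moment condition, we determine the almost sure limits. There is a nonrandom compact convex set that every AMLE approaches, and each of its points is the limit of an estimator maximizing the log likelihood to within $o(n)$. This gives a necessary and sufficient condition for the consistency of all such estimators. The result covers every convex Borel family on a compact metric space whose empirical likelihood is positive. For bivariate right censored data, with independent censoring times and densities bounded above and below, it shows that no version of the maximum likelihood estimator is consistent.

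*AMS 2020 subject classifications.* Primary 62G20, 62G05; secondary 62N02, 60F15.

*Key words and phrases.* Maximum likelihood estimator, consistency, undominated family, empirical likelihood, bivariate censoring.

## 1. Introduction.

General conditions for the strong consistency of AMLEs go back to Wald (1949), Kiefer and Wolfowitz (1956), Huber (1967) and Perlman (1972). Wang (1985) removed the need for a locally dominated likelihood ratio to the true density. She compares each parameter $\theta$ with a second parameter $\theta_r(\theta)$, typically a mixture of $\theta$ and the truth. This idea was developed by Pfanzagl (1988), van de Geer (1993), Patilea (2001) and Chafaï and Concordet (2007). In all of this work the criterion is informative at a fixed parameter, as it is when the family has densities with respect to one measure.

Many nonparametric likelihoods are not of this kind. Consider $\prod_i P\{X_i\}$, the likelihood of Kiefer and Wolfowitz (1956) and Owen (1988). If the true law is nonatomic, every fixed $P$ has likelihood zero, and mixing a candidate with the truth only lowers its likelihood. Consistency has therefore been studied model by model. Murphy (1994) and van der Vaart (1994) obtained positive results by comparing the estimator with a discrete, sample dependent version of the truth. Negative results were found by Barlow et al. (1972), Tsai, Leurgans and Crowley (1986) and Maathuis and Wellner (2008). We know of no general criterion that separates the two outcomes.

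The distribution functions on $[0,1]$ with $F(x)/x$ nondecreasing illustrate the difficulty. The family is convex and compact, yet under a continuous $F_0$ the maximum likelihood estimator (MLE) converges to $xF_0(x)$. To place an atom at an observation, a member of the family must also place mass elsewhere, and its weak limit does not record how much mass went to the observations. We therefore enlarge the parameter to a pair $(\eta,g)$, where $g(X_i)/n$ represents the mass given to $X_i$. A zero-one law shows that the set of attainable pairs is not random. Averaging over subsamples shows that each of them is attained at all large sample sizes. Wang's argument can then be carried out on the pairs.

Section 2 constructs the enlarged family. Theorem 3.1 is the resulting sufficient condition, and it contains Theorem 3.1 of Wang (1985) as the case without point masses. For concave likelihoods, Theorem 3.2 gives the exact set of limits and a necessary and sufficient condition. Sections 4 and 5 contain applications. The new content lies entirely in the undominated case.

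## 2. Likelihoods containing point masses.

Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$ on a standard Borel space $\mathcal X$, and let $A$ be a Borel set. A prime on a sum or product restricts it to the indices with $X_i\in A$. The parameter is $\theta=(\beta,\eta)\in\Theta=B\times H$, and

$$L_n(\theta)=\prod_{i\le n}f(X_i,\theta)\ {\prod_{i\le n}}'a(X_i,\eta), \tag{2.1}$$

where $f$ and $a$ are finite and nonnegative. The factor $f$ plays the role of a density and $a$ that of a point mass. We do not require $P_0$ to belong to the model, nor estimators to be measurable. Suprema of likelihood ratios are taken over parameters at which the numerator is positive.

DEFINITION 2.1. An estimating sequence $T_n$ is an AMLE if $n^{-1}\log[\sup_\Theta L_n/L_n(T_n)]\to0$ almost surely (a.s.).

This is the tolerance used by Huber and Pfanzagl. Wang omits the factor $n^{-1}$, so every AMLE in her sense is one in ours.

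ASSUMPTION 1. $H$ is a dense convex Borel subset of a compact convex metrizable set $\overline H$ in a locally convex space. The function $a$ is Borel on $A\times H$ and concave in $\eta$.

ASSUMPTION 2. $\sup_{\eta\in H}\sum'_{i\ge1}a(X_i,\eta)<\infty$ a.s.

Assumption 2 holds, for instance, if $a(x,\eta)$ is the probability that $\eta$ gives to a set observed with $x$, and the observed sets have bounded overlap. Both assumptions are in force from now on.

We use four standard results.

- *Selection* (Bertsekas and Shreve, 1978, Section 7.7). If $v(y,\eta)$ is Borel on a product of standard Borel spaces, then $\sup_\eta v$ is universally measurable. If this supremum is finite, then for any law of $y$ and any $\delta>0$ some Borel $\tau$ satisfies $v(y,\tau(y))\ge\sup_\eta v(y,\eta)-\delta$ a.e.
- *Hewitt and Savage* (1955). A measurable function of an i.i.d. sequence that is invariant under finite permutations is a.s. constant.
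- *Komlós* (1967). An $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. to an integrable function.
- *Hoeffding* (1963). A $U$-statistic of order $k$ with kernel in $[0,b]$, based on $n$ observations, deviates from its mean by $t$ or more with probability at most $2\exp(-2\lfloor n/k\rfloor t^2/b^2)$.

Let $\phi$ be continuous and affine on $\overline H$, and let $\psi\ge0$ be bounded and Borel on $A$. By the first two results,

$$\sigma(\phi,\psi)=\sup_{\eta\in H}\Big\{\phi(\eta)+{\sum_{i\ge1}}'\psi(X_i)a(X_i,\eta)\Big\} \tag{2.2}$$

is a.s. a finite constant. Put $c_0=\sigma(0,1)$.

DEFINITION 2.2. The *relaxed family* $K$ consists of the pairs $(\eta,g)\in\overline H\times L^1_+(A,P_0)$ such that

$$\phi(\eta)+\int_A\psi g\,dP_0\le\sigma(\phi,\psi)\qquad\text{for all }\phi,\psi. \tag{2.3}$$

The set $K$ is convex and contains every $(\eta,0)$. Its members satisfy $\int_A g\,dP_0\le c_0$. By Fatou's lemma it is closed under convergence of $\eta$ together with a.e. convergence of $g$.

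A *rule* of order $k$ is a Borel map $\tau:\mathcal X^k\to H$. Let $m_\tau\in\overline H$ be the barycenter of $\tau(X_1,\dots,X_k)$. For $x\in A$ put

$$g_\tau(x)=\sum_{j\le k}E_0\,a\big(x,\tau(X_1,\dots,X_{j-1},x,X_{j+1},\dots,X_k)\big).$$

With $\tau$ standing for $\tau(X_1,\dots,X_k)$, we have

$$\phi(m_\tau)+\int_A\psi g_\tau\,dP_0=E_0\Big[\phi(\tau)+{\sum_{j\le k}}'\psi(X_j)a(X_j,\tau)\Big]. \tag{2.4}$$

LEMMA 2.1. *$K$ is the closure in $\overline H\times L^1$ of $K_0=\{(m_\tau,g):\tau\text{ a rule},\ 0\le g\le g_\tau\}$.*

PROOF. By (2.4), $K_0\subset K$. Adding unused arguments to a rule preserves $m_\tau$ and does not decrease $g_\tau$. Two rules may therefore be given the same order and averaged, and the concavity of $a$ shows that $K_0$ is convex.

Let $Z_k$ be the supremum in (2.2) with the sum stopped at $k$. Then $Z_k\uparrow\sigma(\phi,\psi)$ a.s., boundedly. By selection, $E_0Z_k$ is the supremum of (2.4) over rules of order $k$. Hence the supremum of (2.4) over all rules is $\sigma(\phi,\psi)$.

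Suppose $(\eta,g)\in K$ lies outside the closure of $K_0$. The Hahn–Banach theorem gives a continuous linear $\phi$ and a bounded $\psi$, of arbitrary sign, such that $\phi(\eta)+\int\psi g\,dP_0$ exceeds the supremum of the same functional on $K_0$. That supremum is $\sigma(\phi,\psi^+)$, because the second coordinate may be set to zero where $\psi<0$. Since $\psi g\le\psi^+g$, this contradicts (2.3). □

LEMMA 2.2. *Let $(\eta^\circ,g^\circ)\in K$. Almost surely there are $\zeta_n\in H$ with $\zeta_n\to\eta^\circ$ and*

$$n^{-1}{\sum_{i\le n}}'\,[g^\circ(X_i)-na(X_i,\zeta_n)]^+\to0. \tag{2.5}$$

PROOF. Given a rule $\tau$ of order $k$, let $\zeta_n^\tau$ be the average of $\tau(X_{i_1},\dots,X_{i_k})$ over all ordered $k$-tuples of distinct indices not exceeding $n$. Each $\phi(\zeta_n^\tau)$ is a $U$-statistic with bounded kernel, and countably many $\phi$ determine the topology of $\overline H$. So $\zeta_n^\tau\to m_\tau$ a.s.

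Fix $i\le n$ with $X_i\in A$. Use the concavity of $a$ and discard the tuples that do not contain $i$. This gives $na(X_i,\zeta_n^\tau)\ge G_{ni}$, where $G_{ni}$ is the average, over ordered $(k-1)$-tuples $(y_1,\dots,y_{k-1})$ of the other observations, of

$$\sum_{j\le k}a\big(X_i,\tau(y_1,\dots,y_{j-1},X_i,y_j,\dots,y_{k-1})\big).$$

If $k=1$, then $G_{ni}=g_\tau(X_i)$. Otherwise, given $X_i$, it is a $U$-statistic with mean $g_\tau(X_i)$ and kernel a.s. in $[0,kc_0]$. Hoeffding's inequality, a union bound over $i$ and the Borel–Cantelli lemma give $\max_i|G_{ni}-g_\tau(X_i)|\to0$ a.s.

Thus, with $\zeta_n^\tau$ in place of $\zeta_n$, the upper limit in (2.5) is at most $\int_A(g^\circ-g_\tau)^+dP_0$. By Lemma 2.1 there is a sequence of rules along which this integral tends to zero and $m_\tau\to\eta^\circ$. A diagonal choice on each sample path completes the proof. □

Now fix $(\eta^\circ,g^\circ)\in K$ with $g^\circ>0$ a.e. on $A$. For $0<\varepsilon<1$ let

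$$\rho(z)=\log\frac{z}{1-\varepsilon+\varepsilon z},\qquad I(\eta)=\sup\Big\{\int_A\rho(g/g^\circ)\,dP_0:(\eta,g)\in K\Big\}.$$

The function $\rho$ is strictly increasing and strictly concave, with $\rho(1)=0$ and $\rho(z)\uparrow\log(1/\varepsilon)$ as $z\to\infty$.

LEMMA 2.3. *The supremum defining $I(\eta)$ is attained, and $I$ is upper semicontinuous.*

PROOF. Let $(\eta_j,g_j)\in K$ and $\eta_j\to\eta$, and suppose that $\int_A\rho(g_j/g^\circ)\,dP_0$ has a finite limit $\lambda$. By Komlós's theorem the Cesàro means of a subsequence of the $g_j$ converge a.e. to some $g$. The corresponding means of the $\eta_j$ converge to $\eta$, so $(\eta,g)\in K$. Concavity and Fatou's lemma give $\int_A\rho(g/g^\circ)\,dP_0\ge\lambda$. Both assertions follow. □

The next theorem takes the place of the law of large numbers for the mass factors. Together with Lemma 2.2 it is a form of epi-convergence; see Hess (1996) for the use of that notion with densities.

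THEOREM 2.1. *Let $(\eta^\circ,g^\circ)\in K$ with $g^\circ>0$ a.e. on $A$, and let $\zeta_n$ be as in Lemma 2.2. Almost surely, for all $0<\varepsilon<1$ and all nonempty closed $W\subset\overline H$,*

$$\limsup_n\ \sup_{\eta\in W\cap H}\ \frac1n{\sum_{i\le n}}'\log\frac{a(X_i,\eta)}{a(X_i,(1-\varepsilon)\zeta_n+\varepsilon\eta)}\le\max_WI. \tag{2.6}$$

PROOF. Let $\mathcal J$ be a countable algebra generating the Borel subsets of $A$. Since $\overline H\times L^1$ is separable and metrizable, countably many pairs $(\phi,\psi)$ suffice in (2.3). We work on an event of probability one on which the following hold:

- (2.2) holds for these pairs, and the conclusion of Lemma 2.2 holds;
- no observation falls in a null set belonging to $\mathcal J$;
- the strong law holds for the indicators of the sets in $\mathcal J$ and of the sets $\{g^\circ\le1/j\}$, and for $|\psi g^\circ-s|1_A$, where $\psi$ is one of the chosen functions and $s$ is a rational $\mathcal J$-simple function.

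Since $g^\circ>0$, (2.5) provides $\delta_n\to0$ such that $na(X_i,\zeta_n)\ge(1-\delta_n)g^\circ(X_i)$ for all but $o(n)$ of the indices in (2.6). Call the remaining indices exceptional.

Fix $\varepsilon$, $W$ and $M>1$, and assume that the left side of (2.6) exceeds $-\infty$. Choose $\eta_n\in W\cap H$ and a subsequence along which the averages tend to that upper limit. Put

$$z_i=\min\{M,\ na(X_i,\eta_n)/g^\circ(X_i)\},\qquad \nu_n(J)=n^{-1}{\sum_{i\le n}}'z_i1_J(X_i).$$

Along a further subsequence, $\eta_n\to\eta\in W$ and $\nu_n(J)\to\nu(J)$ for all $J\in\mathcal J$. As $\nu$ is additive and $0\le\nu\le MP_0$ on $\mathcal J$, it has a density $h$ with respect to $P_0$, with $0\le h\le M$.

For each chosen $\psi$, approximating $\psi g^\circ$ by simple functions gives

$$\int_A\psi g^\circ h\,dP_0=\lim\frac1n{\sum_{i\le n}}'\psi(X_i)g^\circ(X_i)z_i\le\liminf{\sum_{i\le n}}'\psi(X_i)a(X_i,\eta_n)\le\sigma(\phi,\psi)-\phi(\eta).$$

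Therefore $(\eta,hg^\circ)\in K$.

Let $z_i'=M$ at exceptional indices and $z_i'=z_i$ elsewhere. This change does not affect the limits $\nu(J)$. Put $b_M=\log(1/\varepsilon)-\rho(M)$. By concavity of $a$, the $i$th term in (2.6) at $\eta_n$ is at most

$$\rho(z_i')+b_M-\log(1-\delta_n).$$

At an exceptional index this uses only the bound $\log(1/\varepsilon)$. Take a finite partition of $A$ into sets of $\mathcal J$ and apply Jensen's inequality within each cell. The left side of (2.6) is then at most $\int_A\rho(\bar h)\,dP_0+b_M$, where $\bar h$ is the average of $h$ over the cell.

Refine the partition so as to generate $\mathcal J$. Martingale convergence and Fatou's lemma give the bound $\int_A\rho(h)\,dP_0+b_M\le\max_WI+b_M$. Finally, $b_M\to0$ as $M\to\infty$. □

## 3. Conditions for consistency.

Let $B$ be a subspace of a compact Hausdorff space $\overline B$, and put $\overline\Theta=\overline B\times\overline H$. A *comparison* consists of a pair $(\eta^\circ,g^\circ)\in K$ with $g^\circ>0$ a.e. on $A$, a number $0<\varepsilon<1$, and a map $b:\Theta\to B$. For $\theta=(\beta,\eta)\in\Theta$ and $\zeta\in H$ it defines

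$$\theta'(\theta,\zeta)=\big(b(\theta),\,(1-\varepsilon)\zeta+\varepsilon\eta\big).$$

For $\bar\theta=(\bar\beta,\bar\eta)\in\overline\Theta$, let $\Gamma(\bar\theta)$ be the infimum of $E_0s(X_1)$ over the integrable functions $s$ with the following property: there are open neighborhoods $U$ of $\bar\theta$ and $U^\circ$ of $\eta^\circ$ such that, for $x$ outside a null set,

$$f(x,\theta)\le e^{s(x)}f(x,\theta'(\theta,\zeta))\qquad\text{for all }\theta\in U\cap\Theta,\ \zeta\in U^\circ\cap H.$$

If there is no such $s$, put $\Gamma(\bar\theta)=\infty$. Where $\Gamma<\infty$, put

$$\Delta(\bar\theta)=\Gamma(\bar\theta)+I(\bar\eta).$$

The function $\Gamma$ is upper semicontinuous by its definition, and so is $\Delta$ by Lemma 2.3.

LEMMA 3.1. *If $\Gamma<\infty$ on a nonempty closed set $\Omega\subset\overline\Theta$, then a.s.*

$$\limsup_n\ \sup_{\theta\in\Omega\cap\Theta}\ \frac1n\log\frac{L_n(\theta)}{L_n(\theta'(\theta,\zeta_n))}\le\max_\Omega\Delta.$$

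PROOF. Let $\lambda>\max_\Omega\Delta$. For each $\bar\theta\in\Omega$ choose $s,U,U^\circ$ as above, and a closed neighborhood $W$ of $\bar\eta$, so that $E_0s+\max_WI<\lambda$ and $U\subset\overline B\times W$. Finitely many of the sets $U$ cover $\Omega$, and $\zeta_n$ eventually lies in each corresponding $U^\circ$. On each $U$, apply the strong law to $s$ and Theorem 2.1 to the mass factors. □

Let $V_r$, $r\ge1$, be a base of open neighborhoods in $\overline\Theta$ of the target value $\theta_0$.

ASSUMPTION 3. For each $r$ there is a comparison for which $\Gamma<\infty$ and $\Delta<0$ at every point of $\overline\Theta-V_r$.

THEOREM 3.1. *Under Assumptions 1, 2 and 3, every AMLE converges a.s. to $\theta_0$.*

PROOF. If $\overline\Theta-V_r$ is nonempty, the maximum of $\Delta$ on it is negative. By Lemma 3.1 there is $\delta>0$ such that, a.s. for large $n$, $L_n(\theta)\le e^{-n\delta}\sup_\Theta L_n$ for all $\theta\in\Theta-V_r$. An AMLE thus lies in $V_r$ eventually. □

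REMARK. Take $A$ empty, $H$ a single point and $b=\theta_r$. Then $I=0$, and no condition on $\mathcal X$ is used. Under her Assumptions 1 through 5, Wang (1985, proof of Theorem 3.1) finds around each point outside $V_r$ a neighborhood on which $\log[f_\theta/f_{\theta_r(\theta)}]$ has a majorant with negative mean. This says that $\Gamma<0$, so her theorem is a special case of ours.

For concave likelihoods there is a best comparison, and with it the condition becomes necessary. Write $D=\mathcal X-A$.

ASSUMPTION 4. $B$ is a single point, so that $\Theta=H$, and $f=1$ on $A$. On $D\times\overline H$ the function $f$ is Borel, nonnegative and concave in $\eta$, and $\sup_\eta f(x,\eta)<\infty$ a.e. For each $\eta\in\overline H$, $f(x,\cdot)$ is continuous at $\eta$ for almost all $x\in D$, where the null set may depend on $\eta$.

ASSUMPTION 5. $\sup_\eta a(x,\eta)>0$ a.e. on $A$, and $f(\cdot,\eta_1)>0$ a.e. on $D$ for some $\eta_1\in\overline H$.

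These assumptions give $0<\sup_HL_n<\infty$ a.s. For positivity, choose for each observation a point of $H$ at which its factor is positive, and average these points.

For $(\eta,g)\in K$, let $q_{\eta,g}$ equal $f(\cdot,\eta)$ on $D$ and $g$ on $A$. The following lemma is a version of the existence of a numéraire (Kardaras, 2010). We include the short proof.

LEMMA 3.2. *Under Assumptions 4 and 5 there is an a.e. unique function $q^*>0$ of the form $q_{\eta,g}$, with $(\eta,g)\in K$, such that*

$$E_0[q_{\eta,g}/q^*]\le1\qquad\text{for all }(\eta,g)\in K. \tag{3.1}$$

PROOF. Dividing $f$ by a function of $x$, we may assume $f\le1$. The set $\mathcal Q$ of all $q_{\eta,g}$ is then bounded in $L^1$. Every convex combination of its members is majorized by a member. By compactness of $\overline H$, continuity of $f$ and Komlós's theorem, every sequence in $\mathcal Q$ has a subsequence whose Cesàro means converge a.e. to a member.

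By concavity and uniform integrability, $E_0\log(j^{-1}+q)$ therefore attains its maximum over $\mathcal Q$ at some $q_j$. Differentiating along the segment from $q_j$ to $q\in\mathcal Q$ gives $E_0[q/(j^{-1}+q_j)]\le1$. Let $q^*\in\mathcal Q$ be a Cesàro limit of a subsequence of the $q_j$. Convexity of $1/y$ and Fatou's lemma give (3.1), with $0/0$ read as $0$.

By selection there is a rule $\tau$ of order one with $g_\tau>0$ a.e. on $A$. The midpoint of $(\eta_1,0)$ and $(m_\tau,g_\tau)$ yields a strictly positive member of $\mathcal Q$. Hence (3.1) forces $q^*>0$. If $q^{**}$ is another solution, then $E_0[q^*/q^{**}+q^{**}/q^*]\le2$, so the two agree a.e. □

Let $g^*$ be the restriction of $q^*$ to $A$, and define

$$\Theta^*=\{\eta\in\overline H:\ (\eta,g^*)\in K,\ f(\cdot,\eta)=q^*\text{ a.e. on }D\}.$$

This set is nonrandom, nonempty and closed. It is also convex: a convex combination of its points has $q_{\eta,g^*}\ge q^*$, and (3.1) then gives equality.

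THEOREM 3.2. *Suppose that Assumptions 1, 2, 4 and 5 hold, and let $d$ metrize $\overline H$.*

(a) *Every AMLE satisfies $d(T_n,\Theta^*)\to0$ a.s.*

(b) *Every point of $\Theta^*$ is the a.s. limit of some AMLE.*

(c) *Almost surely, for all $\eta\in H$,*

$$\int_D\frac{f(x,\eta)}{q^*(x)}\,P_0(dx)+{\sum_{i\ge1}}'\frac{a(X_i,\eta)}{q^*(X_i)}\le1. \tag{3.2}$$

*In particular, all AMLEs are strongly consistent for $\theta_0$ if and only if $\Theta^*=\{\theta_0\}$. If $\theta_0\notin\Theta^*$, then every AMLE, and so every exact MLE, a.s. stays away from $\theta_0$ for all large $n$.*

PROOF. Take any $\eta^\circ\in\Theta^*$, $g^\circ=g^*$ and $0<\varepsilon<1$. Fix $\bar\eta\in\overline H$. Put $s_j=0$ on $A$, and on $D$ put

$$s_j(x)=\max\Big\{-j,\ \sup\log\frac{f(x,\eta)}{(1-\varepsilon)f(x,\zeta)+\varepsilon f(x,\eta)}\Big\},$$

the supremum being over $\eta,\zeta\in H$ with $d(\eta,\bar\eta)<1/j$ and $d(\zeta,\eta^\circ)<1/j$. These functions are universally measurable and bounded. By concavity of $f$ they are admissible in the definition of $\Gamma(\bar\eta)$. By continuity they decrease a.e. on $D$ to $\rho(f(x,\bar\eta)/q^*(x))$.

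If $g$ attains $I(\bar\eta)$, monotone convergence, Jensen's inequality and (3.1) now give

$$\Delta(\bar\eta)\le E_0\,\rho(q_{\bar\eta,g}/q^*)\le\rho(1)=0.$$

Equality throughout requires $q_{\bar\eta,g}=q^*$ a.e., and hence $\bar\eta\in\Theta^*$. So $\Delta<0$ off $\Theta^*$. Lemma 3.1, applied to $\{\eta:d(\eta,\Theta^*)\ge1/r\}$, proves (a).

For (b), choose $\hat\eta_n\in H$ with $L_n(\hat\eta_n)\ge\frac12\sup L_n$, and put $\xi_n=(1-\varepsilon)\zeta_n+\varepsilon\hat\eta_n$. Since $\Delta\le0$ everywhere, Lemma 3.1 gives $n^{-1}\log[\sup L_n/L_n(\xi_n)]\to0$ a.s. Since $\zeta_n\to\eta^\circ$ and $\overline H$ is compact, $\limsup_nd(\xi_n,\eta^\circ)$ tends to zero with $\varepsilon$. Taking $\varepsilon=1/2,1/3,\dots$, we find that

$$\inf_{\eta\in H}\big\{d(\eta,\eta^\circ)+n^{-1}\log[\sup L_n/L_n(\eta)]\big\}\to0\quad\text{a.s.}$$

A point within $1/n$ of this infimum can be chosen as a function of $X_1,\dots,X_n$. It is an AMLE converging to $\eta^\circ$.

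For (c), let $\tau$ be a rule of order $k$. Averages of independent copies of $\tau$ converge a.s. to $m_\tau$. Concavity and continuity of $f$ therefore give $E_0f(x,\tau)\le f(x,m_\tau)$ for almost all $x\in D$. Stop the sum in (3.2) at $k$ and substitute $\eta=\tau$. The resulting expression has expectation at most $E_0[q_{m_\tau,g_\tau}/q^*]\le1$.

Let $Z$ be the supremum over $\eta$ of the left side of (3.2). Selection and monotone convergence in $k$ give $E_0\min(Z,2)\le1$. Since $Z$ is a.s. constant, $Z\le1$ a.s. □

## 4. Applications to some undominated families.

**4.1 *Arbitrary convex families.*** Give the probability measures on a compact metric space $\mathcal X$ the weak topology, and let $L_n(P)=\prod_{i\le n}P\{X_i\}$.

THEOREM 4.1. *Let $\mathscr P$ be a convex Borel set of probability measures on $\mathcal X$, and suppose that $P_0$-almost every point is an atom of some member of $\mathscr P$. There is a nonempty, nonrandom, compact convex subset $\mathscr P^*$ of the closure of $\mathscr P$ such that every AMLE approaches $\mathscr P^*$ a.s., and every member of $\mathscr P^*$ is the a.s. limit of an AMLE.*

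The condition on atoms only says that the maximal likelihood is a.s. positive.

PROOF. Let $D$ be the countable set of atoms of $P_0$. Identify $P$ with $(P,(P\{x\})_{x\in D})$. Let $H$ be the image of $\mathscr P$, and $\overline H$ its closure in the product topology. For $x\in D$ let $f(x,\cdot)$ be the corresponding coordinate. On $A=\mathcal X-D$ put $a(x,P)=P\{x\}$.

Assumptions 1 and 4 are immediate. The observations in $A$ are a.s. distinct, which gives Assumption 2. A countable convex combination supplies $\eta_1$ in Assumption 5. Apply Theorem 3.2 and project $\Theta^*$ on the first coordinate. □

**4.2 *Two explicit limit sets.*** When the parameter is a measure, (2.3) has the following consequence. Let $\chi$ be continuous and $\psi\ge0$ Borel. If a.s. $\sum'\psi(X_i)a(X_i,\eta)\le\int\chi\,d\eta$ for all $\eta\in H$, then

$$\int_A\psi g\,dP_0\le\int\chi\,d\eta\qquad\text{for all }(\eta,g)\in K. \tag{4.1}$$

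To see this, take $\phi(\eta)=-\int\chi\,d\eta$ and truncate $\psi$. In both examples below $P_0$ is nonatomic and $A=\mathcal X$.

First consider mixtures $\int Q_t\,\eta(dt)$, with $\eta$ any probability measure on $\mathcal X$. Assume that $Q_t$ is weakly continuous in $t$ and is the sum of $p(t)\delta_t$ and a nonatomic measure, where $p>0$ a.e. Then $a(x,\eta)=p(x)\eta\{x\}$.

The rule $\tau(x)=\delta_x$ gives $(P_0,p)\in K$. By (4.1) with $\psi=\chi/p$, every $(\eta,g)\in K$ satisfies $(g/p)P_0\le\eta$. Hence $q^*=p$ and $\Theta^*=\{P_0\}$. The fitted distribution converges to $\int Q_tP_0(dt)$, so it is consistent exactly when $P_0$ is invariant under $Q$. The family in Section 1 has $Q_t[0,x]=x1\{x\ge t\}$. This gives the limit $xF_0(x)$, in agreement with Barlow et al. (1972).

Next let $H$ consist of the laws on $[0,1]^2$ with equal marginals. Let $P_0\in H$ have a nonatomic marginal $\mu$ and give no mass to the diagonal. We claim that

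$$\Theta^*=\{\tfrac12P_0+\tfrac12Q:\ \text{both marginals of }Q\text{ equal }\mu\}.$$

All coordinates of the observations $(x_i,y_i)$ are a.s. distinct. So the common marginal of $P\in H$ majorizes $\sum_iP\{(x_i,y_i)\}(\delta_{x_i}+\delta_{y_i})$. By (4.1), if $(P,g)\in K$, then $gP_0\le P$, and the two marginals of $gP_0$ add up to at most the marginal of $P$. In particular $\int g\,dP_0\le\frac12$. The rule $\frac12(\delta_{(x,y)}+\delta_{(y,x)})$ attains $g=\frac12$. Thus $q^*=\frac12$, and every member of $\Theta^*$ has the stated form.

Conversely, given $Q$, glue it to optimal couplings of $\mu$ with the empirical marginals. This gives $Q_n\to Q$ whose first and second marginals are the empirical laws of the $y_i$ and the $x_i$ respectively. The average of $Q_n$ and the empirical measure lies in $H$ and has the maximal likelihood $(2n)^{-n}$. By Theorem 3.2(a), its limit belongs to $\Theta^*$. Here, then, $\Theta^*$ contains the truth without reducing to it.

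## 5. Applications to censored observations.

In this section an observation is a set $R$ known to contain a lifetime $Y$ with law $F_0$, and $L_n(F)=\prod_{i\le n}F(R_i)$. Convergence is weak convergence. We write $\bar G=1-G$ for a distribution function $G$.

**5.1 *Convex constraints under right censoring.*** Let $F_0$ be nonatomic on $[0,\infty]$. Let $C$ be a finite censoring time, independent of $Y$, with a continuous distribution function $G$ such that $\bar G>0$ a.e. $[F_0]$. We observe $R=\{Y\}$ if $Y\le C$, and $R=(C,\infty]$ otherwise.

THEOREM 5.1. *Let $H$ be a convex Borel family of laws on $[0,\infty]$. Suppose that the total variation distance from $H$ to the empirical measure of the complete lifetimes tends to zero a.s. Then every AMLE in $H$ based on the censored data is strongly consistent.*

For example, let $H$ be defined by $\int\varphi\,dF\le0$ for all $\varphi$ in a countable, uniformly bounded $F_0$-Glivenko–Cantelli class, and let $F_0\in H$. The hypothesis holds if some $F_1$ has $\sup_\varphi\int\varphi\,dF_1<0$, since one may mix the empirical measure with a small multiple of $F_1$.

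PROOF. Let $A$ consist of the singletons, so that $P_0$ equals $\bar GF_0$ on $A$. Assumptions 1 and 2 hold. So does Assumption 4, because $G$ is continuous and each $F$ has only countably many atoms.

Let $\sigma'$ be the constant (2.2) for the complete lifetimes. Evaluating (2.2) at members of $H$ close to the empirical measure gives $\sigma'(\phi,\psi)\ge\phi(F_0)+\int\psi\,dF_0$. Each of $\sigma$ and $\sigma'$ is the supremum over $k$ of the essential supremum of the variable $Z_k$ in Lemma 2.1. These essential suprema depend only on null sets, and $\bar GF_0$ is equivalent to $F_0$. Hence $\sigma=\sigma'$, and $(F_0,1/\bar G)\in K$. By Lemma 2.1 this also gives Assumption 5, with $\eta_1=F_0$.

Put $q_0=q_{F_0,1/\bar G}$. For $(F,g)\in K$, (4.1) gives $g\bar GF_0\le F$. Therefore

$$E_0[q_{F,g}/q_0]\le\int F(c,\infty]\,G(dc)+\int\bar G\,dF=1,$$

so $q^*=q_0$. Every $F\in\Theta^*$ then satisfies $F_0\le F$, that is, $F=F_0$. □

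**5.2 *Bivariate right censoring.*** Let $Y=(Y_1,Y_2)$, and let $C_1,C_2$ be censoring times. We observe $R=R^{(1)}\times R^{(2)}$, where $R^{(j)}=\{Y_j\}$ if $Y_j\le C_j$ and $R^{(j)}=(C_j,\infty]$ otherwise. The parameter ranges over all laws on $[0,\infty]^2$.

Tsai, Leurgans and Crowley (1986) showed that the MLE need not be unique or consistent, and van der Laan (1996) obtained a consistent estimator by modifying the data. One might still hope to choose well among the maximizers. Under the following conditions this is impossible.

THEOREM 5.2. *Let $Y,C_1,C_2$ be independent. Suppose that $Y$ takes values in $[0,1]^2$ and has a density $p$ that is bounded and bounded away from zero there. Suppose that $C_j\geq 0$ has distribution function $G_j$ with a density $\gamma_j$ that is bounded and bounded away from zero on $[0,1]$. Then there is $\delta>0$ such that every AMLE satisfies $\liminf_nd(T_n,F_0)\ge\delta$ a.s.*

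PROOF. Let $D$ consist of the quadrants, and let $A$ consist of the points and half-lines. Almost surely no point of the plane lies in more than two observed sets belonging to $A$, which gives Assumption 2. The other assumptions of Theorem 3.2 hold as in Section 5.1, with $\eta_1=F_0$. It suffices to show that $F_0\notin\Theta^*$. Suppose the contrary.

Then $q^*(R)=F_0(R)$ on $D$. For $t=(x,y)\in[0,1]^2$ it follows that

$$u(t):=\int_D\frac{1\{t\in R\}}{q^*(R)}\,P_0(dR)=G_1(x)G_2(y).$$

Write $\psi_0(t)$, $\psi_1(c,y)$ and $\psi_2(x,c)$ for the values of $1/q^*$ at $\{t\}$, at $(c,\infty]\times\{y\}$ and at $\{x\}\times(c,\infty]$. On each of these three types, $P_0$ is equivalent to Lebesgue measure on $(0,1)^2$. Its density is $p\bar G_1\bar G_2$ for points, and $\gamma_1(c)\bar G_2(y)\int_c^1p(s,y)\,ds$ for horizontal half-lines. Put

$$\alpha_1(x,y)=\operatorname*{ess\,sup}_{0<c<x}\psi_1(c,y),\qquad\alpha_2(x,y)=\operatorname*{ess\,sup}_{0<c<y}\psi_2(x,c).$$

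Apply (3.2) to $\delta_t$, where $t$ is an observed point or the crossing of two observed half-lines. Fubini's theorem gives

$$u+\psi_0\le1,\qquad u+\alpha_1+\alpha_2\le1\qquad\text{a.e. on }[0,1]^2. \tag{5.1}$$

The function $\alpha_1(\cdot,y)$ is nondecreasing, and so continuous off a countable set. Hence $\psi_1(c,y)\le\alpha_1(c,y)$ for almost all $(c,y)$. In particular $\psi_1\le1$ a.e. The same holds for $\psi_2$.

We next locate the mass assigned to the half-lines. Let $\pi_0$ be the restriction of $g^*P_0$ to points. We claim that there is a measure $\pi_1$ on $\{(c,x,y):c\le x\}$ with two properties:

- its $(c,y)$-marginal is the restriction of $g^*P_0$ to horizontal half-lines;
- its $(x,y)$-marginal is at most $F_0-\pi_0$.

Given a rule $\tau$ and $g\le g_\tau$, define a measure by assigning to a test function $\chi$ the value

$$E_0\sum_i\frac{g(R_i)}{g_\tau(R_i)}\int_{R_i}\chi(c_i,x,y)\,\tau(dx,dy).$$

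The sum is over the horizontal half-lines $R_i$ among the arguments of $\tau$, $c_i$ is the starting abscissa of $R_i$, and $0/0=0$. Observed points and horizontal half-lines are a.s. pairwise disjoint. So this measure has the two properties, with $(m_\tau,g)$ in place of $(F_0,g^*)$. Lemma 2.1 and a weak limit prove the claim. Construct $\pi_2$ in the same way for vertical half-lines.

Put $F_1=F_0-\pi_0$. It is nonnegative and absolutely continuous. Splitting the total mass of $P_0$ among the four types of observation and using (5.1), we obtain

$$\begin{aligned}1&=\int u\,dF_0+\int\psi_0\,d\pi_0+\int\psi_1\,d\pi_1+\int\psi_2\,d\pi_2\\&\le\int(u+\psi_0)\,d\pi_0+\int(u+\alpha_1+\alpha_2)\,dF_1\le1.\end{aligned}$$

Equality holds throughout. Since $\pi_0$ is equivalent to Lebesgue measure, $\psi_0=1-u$ a.e. Thus $F_1$ has the density

$$p_1=p-\frac{p\,\bar G_1\bar G_2}{1-G_1G_2}=p\,\frac{G_1\bar G_2+\bar G_1G_2}{1-G_1G_2},$$

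which is positive on $(0,1)^2$. The equality also gives

$$u+\alpha_1+\alpha_2=1\ \text{ a.e. on }[0,1]^2,\qquad\psi_1(c,y)=\alpha_1(x,y)\ \text{ a.e. }[\pi_1]. \tag{5.2}$$

On $[0,\frac12]^2$ we have $p_1(x,y)\le\lambda(x+y)$ for some constant $\lambda$. On the same square, the $(c,y)$-marginal of $\pi_1$ has density at least some $\kappa>0$, because $\psi_1\le1$. Choose $0<r\le\frac14$ with $6\lambda r<\kappa$. If $0<s\le r$ and $S\subset(0,r)$ has Lebesgue measure $|S|>0$, then

$$\pi_1(c<s,\ y\in S)\ge\kappa s|S|>6\lambda rs|S|\ge F_1([0,2s]\times S)\ge\pi_1(x\le2s,\ y\in S).$$

So the set $\{c<s,\ x>2s,\ y\in S\}$ has positive $\pi_1$-measure. Almost everywhere on it, (5.2) gives

$$\alpha_1(2s,y)\le\alpha_1(x,y)=\psi_1(c,y)\le\alpha_1(s,y).$$

It follows that $\{y<r:\alpha_1(2s,y)>\alpha_1(s,y)\}$ is a null set, since otherwise it could serve as $S$. Taking $s=r2^{-j}$ and using monotonicity, we see that $\alpha_1$ is a.e. a function of $y$ alone on $(0,r)^2$. By symmetry, after reducing $r$ if necessary, $\alpha_2$ is a.e. a function of $x$ alone there.

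By (5.2), $G_1(x)G_2(y)$ is then a.e. the sum of a function of $x$ and a function of $y$. This forces

$$[G_1(x)-G_1(x')]\,[G_2(y)-G_2(y')]=0$$

for almost all $x,x',y,y'\in(0,r)$. That is impossible, because $G_1$ and $G_2$ are strictly increasing on $[0,1]$. □

## 6. Conclusion.

Wang's method extends to likelihoods with point masses once the parameter also records the mass placed at the observations. In the concave case the extension is exact: under the assumptions of Theorem 3.2, the set $\Theta^*$ describes all limits of AMLEs.

Two limitations remain. First, necessity is proved for the tolerance $o(n)$ of Definition 2.1. When $\Theta^*$ contains $\theta_0$ together with other points, we do not decide in general which of them an exact MLE can approach. Second, the likelihood must factor as in (2.1), with masses satisfying Assumptions 1 and 2. Other ways of defining a likelihood in an undominated family are not treated.

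## REFERENCES

BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M. and BRUNK, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley, New York.

BERTSEKAS, D. P. and SHREVE, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case.* Academic, New York.

CHAFAÏ, D. and CONCORDET, D. (2007). On the strong consistency of asymptotic M-estimators. *J. Statist. Plann. Inference* **137** 2774–2783.

HESS, C. (1996). Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. *Ann. Statist.* **24** 1298–1315.

HEWITT, E. and SAVAGE, L. J. (1955). Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.* **80** 470–501.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

HUBER, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

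KARDARAS, C. (2010). Numéraire-invariant preferences in financial modeling. *Ann. Appl. Probab.* **20** 1697–1728.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

KOMLÓS, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18** 217–229.

MAATHUIS, M. H. and WELLNER, J. A. (2008). Inconsistency of the MLE for the joint distribution of interval-censored survival times and continuous marks. *Scand. J. Statist.* **35** 83–103.

MURPHY, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* **22** 712–731.

OWEN, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

PATILEA, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29** 94–123.

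PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 263–281.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

TSAI, W.-Y., LEURGANS, S. and CROWLEY, J. (1986). Nonparametric estimation of a bivariate survival function in the presence of censoring. *Ann. Statist.* **14** 1351–1365.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

VAN DER LAAN, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* **24** 596–627.

VAN DER VAART, A. W. (1994). Maximum likelihood estimation with partially censored data. *Ann. Statist.* **22** 1896–1916.

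WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.
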